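# A SHORT PROOF OF THE INFORMATION-PLUS-NOISE EQUIVALENT OF INNER-PRODUCT KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liao and Couillet stated that the kernel matrix $\{f(\mathbf x_i^{\mathsf T}\mathbf x_j/\sqrt p)/\sqrt p\}_{i\ne j}$ of a high dimensional two-class mixture is close in operator norm to its null model plus an explicit low rank matrix. We give a short proof of this approximation and correct its statement, which is false as printed. A factor $1/\sqrt2$ is missing, and both discrete noise and very large values of $f$ yield counterexamples. For smooth $f$ and every noise law of the model, the corrected result follows from a resampling inequality and one scalar expectation, at rate $p^{-1/4+\epsilon}$. For noise with an absolutely continuous component, it extends to every square-integrable $f$ once outlying entries are discarded. Nothing needs to be discarded if $f$ grows at most polynomially.

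***Index Terms*—** Kernel methods, matrix concentration, mixture models, random matrix theory.

## 1. INTRODUCTION

Spectral methods are often applied to $n$ data whose dimension $p$ is comparable to $n$. In this regime a smooth kernel $f(\mathbf x_i^{\mathsf T}\mathbf x_j/p)$ is essentially linear [3], whereas $f(\mathbf x_i^{\mathsf T}\mathbf x_j/\sqrt p)$ depends on the whole function $f$. For pure noise, the limiting spectrum of the latter was found in [4, 5]. Its norm was obtained in [6], for polynomial $f$ by a moment comparison, and for odd differentiable $f$ and Gaussian data by an additional net argument.

For mixtures, Liao and Couillet [1, Theorem 2] proposed an operator norm equivalent. Their argument, detailed for monomials in [2], expands each entry to second order and then reduces the resulting Hadamard products to low rank. General $f$ is reached by polynomial approximation in $L^2$. This last step does not control the operator norm, as Section 4 shows.

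Among later works, [7] studies non-smooth $f$ through the resolvent when the classes differ in their means, and [8] obtains a related equivalent for random features of Gaussian mixtures with smooth activations. Closest to our smooth case are [9, 10], which bound kernel matrices by decoupling and matrix concentration.

Here we apply the matrix Efron–Stein inequality [11] directly to the *difference* between the perturbed and null kernels. This difference concentrates around its mean, which is constant on each block of classes, so only one scalar has to be computed. The resulting proof (Section 3.1) covers all polynomials and all $C^3$ functions whose derivatives grow polynomially. It uses no orthogonal polynomial expansion, combinatorics, decoupling or prior result on kernel matrices. For rough $f$ (Section 3.2), we replace the invalid approximation step by a frequency cutoff: low frequencies are smooth, and high frequencies behave like a Wigner matrix of small variance.

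*Notations:* $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. Positive constants $C,c'$ may change from line to line. We let $\xi\sim\mathcal N(0,1)$, $\|g\|_\gamma^2=\mathbb E g(\xi)^2$, $\|g\|_*=\max_{1\le l\le3}\|g^{(l)}\|_\infty$ and $\hat g(t)=\int g(x)e^{-\imath tx}dx$.

We write $Y\prec y$, or $Y=O_\prec(y)$, if $(\mathbb E|Y|^q)^{1/q}\le C_{q,\epsilon}\,p^\epsilon y$ for all $q\ge1$ and $\epsilon>0$, uniformly in all indices. This relation is compatible with sums, products, conditional expectations and maxima of polynomially many terms. By the Borel–Cantelli lemma, $Y\prec p^{-c'}$ implies $Y\to0$ almost surely (a.s.).

## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Basic settings

Let $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_n]\in\mathbb R^{p\times n}$ have i.i.d. entries, drawn from a fixed law with zero mean, unit variance and finite moments of all orders. We call the noise *non-singular* if this law has a nonzero absolutely continuous component, for instance if it has a density.

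The indices are split into classes $\mathcal C_1,\mathcal C_2$ of size $n/2$. For deterministic $\boldsymbol\mu_a$ and symmetric $\mathbf E_a$, the data are
$$\mathbf x_i=\boldsymbol\mu_a+\mathbf R_a\mathbf z_i,\qquad \mathbf R_a=(\mathbf I_p+\mathbf E_a)^{1/2},\qquad i\in\mathcal C_a .$$

**Assumption 1** (Growth rates of [1])**.** *As $n\to\infty$, $p/n\to c\in(0,\infty)$, $\|\boldsymbol\mu_a\|=O(1)$, $\|\mathbf E_a\|=O(p^{-1/4})$, $|\operatorname{tr}\mathbf E_a|=O(\sqrt p)$ and $\|\mathbf E_a\|_F^2=O(\sqrt p)$.*

**Assumption 2.** *The function $f:\mathbb R\to\mathbb R$ is Borel and $\|f\|_\gamma<\infty$.*

Put $s_{ij}=\mathbf x_i^{\mathsf T}\mathbf x_j/\sqrt p$ and $\xi_{ij}=\mathbf z_i^{\mathsf T}\mathbf z_j/\sqrt p$. The kernel matrix and its null model are
$$\mathbf K(f)=\{\delta_{i\ne j}f(s_{ij})/\sqrt p\}_{i,j=1}^n,\qquad \mathbf K_N(f)=\{\delta_{i\ne j}f(\xi_{ij})/\sqrt p\}_{i,j=1}^n .$$
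As in [1], let $a_1=\mathbb E[\xi f(\xi)]$ and $a_2=\mathbb E[(\xi^2-1)f(\xi)]/\sqrt2$. When $\|f\|_*<\infty$, integration by parts gives $\mathbb Ef'(\xi)=a_1$ and $\mathbb Ef''(\xi)=\sqrt2a_2$.

The second assumption of [1] requires $f$ to be centered, with $\mathbb Ef(\xi_{12})^2$ convergent and an orthogonal expansion that converges uniformly in $p$. For non-singular noise it implies ours, because $\xi_{12}\to\xi$ in total variation [12].

For $i\in\mathcal C_a$ and $j\in\mathcal C_b$ with $i\neq j$, let $\mathbf A_{ab}=\mathbf R_a\mathbf R_b-\mathbf I_p$. Then $s_{ij}=\xi_{ij}+\zeta_{ij}+m_{ij}$, where
$$\zeta_{ij}=\frac{\mathbf z_i^{\mathsf T}\mathbf A_{ab}\mathbf z_j}{\sqrt p},\qquad m_{ij}=\frac{\boldsymbol\mu_a^{\mathsf T}\boldsymbol\mu_b+\boldsymbol\mu_b^{\mathsf T}\mathbf R_a\mathbf z_i+\boldsymbol\mu_a^{\mathsf T}\mathbf R_b\mathbf z_j}{\sqrt p}.$$
Both terms are symmetric in $(i,j)$. We have $\|\mathbf A_{ab}\|=O(p^{-1/4})$, hence $\|\mathbf A_{ab}\|_F^2=O(\sqrt p)$. Expanding $\|\mathbf R_a\mathbf R_b\|_F^2$ in two ways gives
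$$2\operatorname{tr}\mathbf A_{ab}+\|\mathbf A_{ab}\|_F^2=\operatorname{tr}(\mathbf E_a+\mathbf E_b+\mathbf E_a\mathbf E_b)=O(\sqrt p).\tag{1}$$

### 2.2. Three standard tools

**Linear and quadratic forms.** For deterministic $\mathbf u$ and $\mathbf A$, Rosenthal's inequality and [13, Lemma B.26] give
$$\mathbf u^{\mathsf T}\mathbf z_i\prec\|\mathbf u\|,\qquad \mathbf z_i^{\mathsf T}\mathbf A\mathbf z_i-\operatorname{tr}\mathbf A\prec\|\mathbf A\|_F.\tag{2}$$
In particular $\xi_{ij}\prec1$, $\zeta_{ij}\prec p^{-1/4}$ and $m_{ij}\prec p^{-1/2}$.

**Normal approximation.** For Lipschitz $g$ and deterministic $m,\mathbf w$, the $L^1$ Berry–Esseen theorem [14] gives
$$|\mathbb Eg(m+\mathbf w^{\mathsf T}\mathbf z_j)-\mathbb Eg(m+\|\mathbf w\|\xi)|\le C\|g'\|_\infty\max_k|w_k|.$$
Take $\mathbf w=(\mathbf I_p+t\mathbf A_{ab})^{\mathsf T}\mathbf z_i/\sqrt p$ with $t\in[0,1]$. By (1) and (2), $w_k\prec p^{-1/2}$ and $\|\mathbf w\|-1\prec p^{-1/2}$. Including $m_{ij}$ changes $m$, and $\mathbf w$ in norm, by $O_\prec(p^{-1/2})$. Therefore
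$$\mathbb E[g(y)\mid\mathbf z_i]-\mathbb Eg(\xi)\prec\|g'\|_\infty\,p^{-1/2}\qquad\text{for } y=\xi_{ij}+t\zeta_{ij}\text{ and for }y=s_{ij}.\tag{3}$$

**Matrix Efron–Stein inequality.** Let $\mathbf G$ be a square-integrable symmetric matrix function of independent variables. Let $\mathbf G^{(l)}$ be its value when the $l$-th variable is replaced by an independent copy, and put $\mathbf V=\sum_l(\mathbf G^{(l)}-\mathbf G)^2$. By [11, Theorem 4.2] and Jensen's inequality,
$$\mathbb E\operatorname{tr}(\mathbf G-\mathbb E\mathbf G)^{2q}\le(2q-1)^q\,\mathbb E\operatorname{tr}\mathbf V^q\qquad(q=1,2,\dots).$$
For matrices of size $O(p)$, taking $q$ large shows that
$$\|\mathbf V\|\prec p\quad\Longrightarrow\quad\|\mathbf G-\mathbb E\mathbf G\|\prec\sqrt p.\tag{4}$$
For example, $\mathbf G=\left[\begin{smallmatrix}\mathbf 0&\mathbf Z\\ \mathbf Z^{\mathsf T}&\mathbf 0\end{smallmatrix}\right]$ has diagonal $\mathbf V$ with entries $O_\prec(p)$, so $\|\mathbf Z\|\prec\sqrt p$.

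## 3. MAIN RESULTS

Let $\mathbf M=[\boldsymbol\mu_1\ \boldsymbol\mu_2]$, and let the columns of $\mathbf J\in\mathbb R^{n\times2}$ be the class indicators. Put $\mathbf T=\{\operatorname{tr}(\mathbf E_a+\mathbf E_b)/\sqrt p\}_{a,b=1}^2$ and $\mathbf S=\{\operatorname{tr}(\mathbf E_a\mathbf E_b)/\sqrt p\}_{a,b=1}^2$. Define
$$\tilde{\mathbf K}_I(f)=\frac{a_1}p\big(\mathbf J\mathbf M^{\mathsf T}\mathbf M\mathbf J^{\mathsf T}+\mathbf J\mathbf M^{\mathsf T}\mathbf Z+\mathbf Z^{\mathsf T}\mathbf M\mathbf J^{\mathsf T}\big)+\frac{a_2}{\sqrt2\,p}\mathbf J(\mathbf T+\mathbf S)\mathbf J^{\mathsf T}.$$
This is [1, Eq. (7)] with $a_2$ corrected to $a_2/\sqrt2$. The approximation error
$$\boldsymbol\Delta(f)=\mathbf K(f)-\mathbf K_N(f)-\tilde{\mathbf K}_I(f)$$
is linear in $f$.

**Theorem 1** (Information-plus-noise equivalent)**.** *Under Assumptions 1–2, the following hold with probability one.*

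*(i) For every noise law, if $f\in C^3$ and $f'''$ grows at most polynomially, then $\|\boldsymbol\Delta(f)\|=O(p^{-1/4+\epsilon})$ for all $\epsilon>0$.*

*(ii) For non-singular noise and every $f$, the truncation $\bar f=f\,1_{\{|f|\le p^{1/5}\}}$ satisfies*
$$\|\mathbf K(\bar f)-\mathbf K_N(\bar f)-\tilde{\mathbf K}_I(f)\|\to0 .$$
*If moreover $f(s_{ij})$ and $f(\xi_{ij})$, $i\ne j$, have bounded sixteenth moments, then $\|\boldsymbol\Delta(f)\|\to0$. This includes every Borel $f$ of at most polynomial growth.*

We will use the following bound. By (2) applied to the vector of all entries of $\mathbf Z$, we have $\|\mathbf Z^{\mathsf T}\boldsymbol\mu_a\|^2=n\|\boldsymbol\mu_a\|^2+O_\prec(\sqrt n)$. Also $\|\mathbf J\|\le\sqrt n$, and $\mathbf M,\mathbf T,\mathbf S$ have bounded norms. Hence, a.s. for all large $n$,
$$\|\tilde{\mathbf K}_I(g)\|\le C\|g\|_\gamma\quad\text{for all }g.\tag{5}$$

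### 3.1. Smooth kernel functions

The functions in the next three statements may depend on $p$.

**Lemma 1** (Fluctuations)**.** *Let $g(u,v)$ be $C^2$, with first and second partial derivatives bounded by $C(1+|v|)$. Then $\mathbf G=\{\delta_{i\neq j}\,g(\xi_{ij},p^{1/4}\zeta_{ij})\}$ satisfies $\|\mathbf G-\mathbb E\mathbf G\|\prec\sqrt p$.*

*Proof.* Replacing $Z_{kj}$ by a copy $Z'_{kj}$ affects only row and column $j$. It adds $\mathbf d_{kj}\mathbf e_j^{\mathsf T}+\mathbf e_j\mathbf d_{kj}^{\mathsf T}$ to $\mathbf G$, where $\mathbf d_{kj}$ is orthogonal to the basis vector $\mathbf e_j$. With $\mathbf D_j=[\mathbf d_{1j},\dots,\mathbf d_{pj}]$,
$$\mathbf V=\sum_j\big(\mathbf D_j\mathbf D_j^{\mathsf T}+\|\mathbf D_j\|_F^2\,\mathbf e_j\mathbf e_j^{\mathsf T}\big),\qquad\text{so}\qquad\|\mathbf V\|\le2n\max_j\|\mathbf D_j\|^2 .$$

Fix $j\in\mathcal C_b$, and let $\mathbf W$ have columns $p^{1/4}\mathbf A_{ab}^{\mathsf T}\mathbf z_i$, where $a$ is the class of $i$. Then $W_{ki}\prec1$ and $\|\mathbf W\|\le C\|\mathbf Z\|\prec\sqrt p$. The two arguments of $G_{ij}$ move by $(Z'_{kj}-Z_{kj})(Z_{ki},W_{ki})/\sqrt p$. Taylor's formula gives
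$$\mathbf D_j=p^{-1/2}(\boldsymbol\Gamma_1\mathbf Z^{\mathsf T}+\boldsymbol\Gamma_2\mathbf W^{\mathsf T})\operatorname{diag}(Z'_{kj}-Z_{kj})_{k=1}^p+\mathbf N .$$
Here $\boldsymbol\Gamma_1,\boldsymbol\Gamma_2$ are diagonal and contain the first derivatives of $g$, with a zero in position $j$, so their norms are $O_\prec(1)$. The entries of $\mathbf N$ are $O_\prec(1/p)$, so $\|\mathbf N\|_F\prec1$. Thus $\|\mathbf D_j\|\prec1$, and (4) applies. □

The mean is computed by the usual interpolation and Stein-type integration by parts.

**Lemma 2** (Mean)**.** *If $f\in C^3$ and $\|f\|_*\le1$, then for distinct $i\in\mathcal C_a$, $j\in\mathcal C_b$,*
$$\mathbb E[f(\xi_{ij}+\zeta_{ij})-f(\xi_{ij})]=\frac{a_2}{\sqrt{2p}}[\mathbf T+\mathbf S]_{ab}+O_\prec(p^{-3/4}).$$

*Proof.* Write $\mathbf A=\mathbf A_{ab}$, $\mathbf u=\mathbf A^{\mathsf T}\mathbf z_i/\sqrt p$ and $y_t=\xi_{ij}+t\zeta_{ij}=\mathbf w^{\mathsf T}\mathbf z_j$, with $\mathbf w$ as in Section 2.2. For a noise entry $z$, Taylor expansion at $0$ shows that $|\mathbb E\,zh(z)-\mathbb Eh'(z)|\le C\|h''\|_\infty$. Applying this to each coordinate of $\mathbf z_j$,
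$$\frac d{dt}\mathbb Ef(y_t)=\mathbb E[\mathbf u^{\mathsf T}\mathbf z_j\,f'(y_t)]=\mathbb E[\mathbf u^{\mathsf T}\mathbf w\,f''(y_t)]+O\Big(\mathbb E\sum_k|u_k|w_k^2\Big).$$
By (2), $u_k\prec p^{-3/4}$, so the last term is $O_\prec(p^{-3/4})$. By (2) and (3),
$$\mathbf u^{\mathsf T}\mathbf w=\frac{\operatorname{tr}\mathbf A+t\|\mathbf A\|_F^2}p+O_\prec(p^{-3/4}),\qquad \mathbb Ef''(y_t)=\sqrt2a_2+O_\prec(p^{-1/2}).$$
The fraction is $O(p^{-1/2})$. Hence the derivative equals $\sqrt2a_2(\operatorname{tr}\mathbf A+t\|\mathbf A\|_F^2)/p+O_\prec(p^{-3/4})$. Integrate over $t\in[0,1]$ and use (1). □

**Proposition 1.** *If $f\in C^3$ and $\|f\|_*\le1$, then $\|\boldsymbol\Delta(f)\|\prec p^{-1/4}$.*

*Proof.* Apply Lemma 1 to the two functions
$$p^{1/4}\big(f(u+p^{-1/4}v)-f(u)\big)\qquad\text{and}\qquad f'(u+p^{-1/4}v)-a_1,$$
and call the resulting matrices $\mathbf G$ and $\mathbf F$. Since $\mathbb EF_{ij}\prec p^{-1/2}$ by (3), we obtain $\|\mathbf G-\mathbb E\mathbf G\|+\|\mathbf F\|\prec\sqrt p$.

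For $i\ne j$, a first order expansion in $m_{ij}$ gives
$$f(s_{ij})-f(\xi_{ij})=p^{-1/4}G_{ij}+(a_1+F_{ij})m_{ij}+O_\prec(p^{-1}).$$
Replacing $\mathbf R_a,\mathbf R_b$ by $\mathbf I_p$ changes $m_{ij}$ by $O_\prec(p^{-3/4})$. By Lemma 2, $a_1m_{ij}+p^{-1/4}\mathbb EG_{ij}$ therefore equals $\sqrt p\,[\tilde{\mathbf K}_I]_{ij}$ up to $O_\prec(p^{-3/4})$. Consequently
$$\sqrt p\,[\boldsymbol\Delta(f)]_{ij}=p^{-1/4}(G_{ij}-\mathbb EG_{ij})+F_{ij}m_{ij}+O_\prec(p^{-3/4}).$$

The first and last terms form matrices of norm $O_\prec(p^{1/4})$. On each block $\mathcal C_a\times\mathcal C_b$, we have $m_{ij}=\alpha_i+\beta_j$ with $\alpha_i,\beta_j\prec p^{-1/2}$. On that block the middle term is $\operatorname{diag}(\boldsymbol\alpha)\mathbf F_{ab}+\mathbf F_{ab}\operatorname{diag}(\boldsymbol\beta)$, of norm $O_\prec(1)$. Finally, the diagonal entries of $\boldsymbol\Delta(f)$ are $O_\prec(1/p)$. □

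*Proof of Theorem 1(i).* Let $g(x)=f(x)\chi(x/p^\epsilon)$, where $\chi$ is smooth, compactly supported and equal to $1$ on $[-1,1]$. Since $s_{ij},\xi_{ij}\prec1$, a.s. for large $n$ the functions $f$ and $g$ give the same $\mathbf K$ and $\mathbf K_N$. Moreover $\|f-g\|_\gamma=O(1/p)$ and $\|g\|_*=O(p^{C\epsilon})$, with $C$ independent of $\epsilon$. Apply (5) and Proposition 1, and take $\epsilon$ small. □

### 3.2. Square-integrable kernel functions

Fix the frequency cutoff $\omega=p^{1/100}$. The *cut norm* of a function $H$ of $(\mathbf z_i,\mathbf z_j)$ is
$$\|H\|_\square=\sup_{|\alpha|,|\beta|\le1}\big|\mathbb E[\alpha(\mathbf z_i)\,H\,\beta(\mathbf z_j)]\big|,$$
with $\alpha,\beta$ measurable. We first show that high frequencies have a very small cut norm. The proof starts with the classical device, familiar from local limit theorems, of splitting off a component with bounded density.

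**Lemma 3** (High frequencies)**.** *Let the noise be non-singular. Let $r=r_p$ be Borel, with $\sup|r|+\int|r|\le p^C$ and $\hat r=0$ on $[-\omega,\omega]$. Then $\|r(s_{ij})\|_\square\le e^{-\omega}$ for all large $p$ and all $i\neq j$.*

*Proof.* Write the noise law as $\lambda P+(1-\lambda)Q$, where $\lambda>0$ and $P$ has a density bounded by some $\rho$. Generate each entry by first choosing between $P$ and $Q$. Let $\Lambda$ be the set of coordinates at which both $\mathbf z_i$ and $\mathbf z_j$ use $P$. Then $d=|\Lambda|\ge\lambda^2p/2$ outside an event of probability $e^{-c'p}$, which contributes at most $p^Ce^{-c'p}$.

Condition on such a set of choices and on all coordinates outside $\Lambda$. The remaining vectors $\mathbf y,\mathbf y'\in\mathbb R^d$ have i.i.d. entries of law $P$. Up to adding a function of $\mathbf y$ and a function of $\mathbf y'$, $s_{ij}$ equals $\mathbf y^{\mathsf T}\mathbf B\mathbf y'/\sqrt p$. Here $\mathbf B$ is a principal submatrix of $\mathbf I_p+\mathbf A_{ab}$, so $\|\mathbf B-\mathbf I_d\|\le1/2$.

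Let $\Psi(t)=\mathbb E[\alpha\,e^{\imath ts_{ij}}\beta]$ under this conditioning. Let $\phi$ be the characteristic function of $P$, and put $\tau=t/\sqrt p$ and $\psi(u)=|\phi(\tau u)|^2$. Apply Cauchy–Schwarz in $\mathbf y'$, expand the square using an independent copy $\tilde{\mathbf y}$ of $\mathbf y$, and integrate out $\mathbf y'$. With $\mathbf u=\mathbf B^{\mathsf T}(\mathbf y-\tilde{\mathbf y})$, this gives
$$|\Psi(t)|^4\le\Big(\mathbb E\prod_k|\phi(\tau u_k)|\Big)^2\le\mathbb E\prod_k\psi(u_k).$$
Every subvector $\mathbf u_I$ is $\mathbf B_{II}^{\mathsf T}\mathbf y_I$ plus an independent vector. As $|\det\mathbf B_{II}|\ge2^{-|I|}$, its density is at most $(2\rho)^{|I|}$. Using $\psi\le\theta+(\psi-\theta)^+$ and expanding the product,
$$|\Psi(t)|^4\le\Big(\theta+2\rho\int(\psi-\theta)^+\Big)^d\qquad\text{for every }\theta\ge0.$$
We choose $\theta$ in two ways.

- If $|\tau|\ge8\pi\rho^2$, take $\theta=0$. Plancherel's identity bounds the right side by $(4\pi\rho^2/|\tau|)^d$.
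- Otherwise take $\theta=\sup_{|u|\ge1/(8\rho)}\psi(u)$, which gives the bound $((1+\theta)/2)^d$. Every law with a density satisfies $1-|\phi(x)|^2\ge c'\min(x^2,1)$. So for $|t|\ge\omega$ the bound is at most $e^{-c'\omega^2}$.

Thus $\Psi$ is integrable and $\int_{|t|\ge\omega}|\Psi|\le C\sqrt p\,e^{-c'\omega^2}$. By Fourier inversion,
$$|\mathbb E[\alpha\, r(s_{ij})\beta]|=\frac1{2\pi}\Big|\int\hat r\,\Psi\Big|\le p^Ce^{-c'\omega^2}.$$
Averaging over the conditioning proves the lemma. □

A cut norm this small can replace independence in the trace argument of Füredi and Komlós [15] and Vu [16]. Edges used once are handled as in the counting lemma for graph limits [17].

**Lemma 4** (Trace bound)**.** *Fix $\delta>0$. Let $\mathbf H\in\mathbb R^{n\times n}$ be symmetric with zero diagonal, each $H_{ij}$ being a function of $(\mathbf z_i,\mathbf z_j)$. Suppose that for large $n$ and all $i\neq j$,*
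$$|H_{ij}|\le p^{1/4},\qquad\mathbb E[H_{ij}^2\mid\mathbf z_i]\le\delta^2,\qquad\|H_{ij}\|_\square\le e^{-\omega}.$$
*Then, a.s., $\|\mathbf H\|\le4\delta\sqrt n$ for all large $n$.*

*Proof.* Let $k=\lceil10\log n\rceil$, and expand $\mathbb E\operatorname{tr}\mathbf H^{2k}$ over closed walks of length $2k$. Suppose a walk uses an edge $\{i,j\}$ exactly once. Given all vectors other than $\mathbf z_i,\mathbf z_j$, its remaining factors have the form $\alpha(\mathbf z_i)\beta(\mathbf z_j)$. All such walks together contribute at most $n^{2k}p^{k/2}e^{-\omega}\le1$ for large $n$.

Every other walk visits $k+1-l$ vertices for some $l\ge0$. The $k-l$ edges that discover new vertices form a tree, and each is used at least twice. Keep two factors per tree edge and bound the $2l$ *extra* factors by $p^{1/4}$. Integrating the leaves one at a time bounds the contribution by $\delta^{2(k-l)}p^{l/2}$.

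To count these walks, call a tree edge *open* between its first and second use. Call the second use *forced* if that edge is the only open one at the current vertex. Consider the number of components of the forest of open edges that do not contain the current vertex. It starts and ends at zero. Discoveries and forced steps leave it unchanged, unforced second uses raise it by one, and extra steps lower it by at most one. So there are at most $2l$ unforced second uses.

A walk is determined by its vertices in order of discovery, the type of each step (discovery, forced or other), and the endpoints of the at most $4l$ other steps. This leaves at most $n^{k+1-l}3^{2k}(2k)^{4l}$ walks. Hence, for large $n$,
$$\mathbb E\operatorname{tr}\mathbf H^{2k}\le1+n(9\delta^2n)^k\sum_{l\ge0}\Big(\frac{(2k)^4\sqrt p}{\delta^2n}\Big)^l\le3n(9\delta^2n)^k .$$
Therefore $\mathbb P(\|\mathbf H\|>4\delta\sqrt n)\le3n(9/16)^k$, which is summable. □

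*Proof of Theorem 1(ii).* Since $s_{ij},\xi_{ij}\prec1$, we may replace $\bar f$ by $h=\bar f\,1_{[-p,p]}$. Fix a real Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1,1]$, and define the low-pass filter
$$Lg(x)=\int\omega\kappa(\omega y)\,g(x-y)\,dy .$$
For integrable $g$, the Fourier transform of $g-Lg$ vanishes on $[-\omega,\omega]$. With $r=h-Lh$,
$$\mathbf K(h)-\mathbf K_N(h)-\tilde{\mathbf K}_I(f)=\boldsymbol\Delta(Lh)+\tilde{\mathbf K}_I(Lh-f)+\mathbf K(r)-\mathbf K_N(r).$$
We show that each term on the right tends to zero.

*Step 1: low frequencies.* We have $\|Lh\|_*\le Cp^{1/5}\omega^3=Cp^{0.23}$. Proposition 1 gives $\|\boldsymbol\Delta(Lh)\|\prec p^{-0.02}$.

*Step 2: the coefficients.* Uniformly over $|g|\le p$, we have $\|Lg\|_\gamma\le C\|g\|_\gamma+o(1)$. Indeed, the ranges $|x|>\log p$ and $|y|>1/\log p$ contribute $o(1)$, by the decay of the Gaussian density and of $\kappa$. Elsewhere the Gaussian densities at $x$ and $x-y$ are within a constant factor, and Minkowski's inequality applies.

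Take $g=h-\varphi$, with $\varphi$ continuous and compactly supported. Since $L\varphi\to\varphi$ uniformly and $\|h-f\|_\gamma\to0$, we get $\limsup\|Lh-f\|_\gamma\le C\|f-\varphi\|_\gamma$. Such $\varphi$ are dense, so $\|Lh-f\|_\gamma\to0$ and $\|r\|_\gamma\to0$. By (5), $\|\tilde{\mathbf K}_I(Lh-f)\|\to0$.

*Step 3: high frequencies have small variance.* Put $g=r^2$ and split it as $Lg+(g-Lg)$. Since $\|(Lg)'\|_\infty\le Cp^{2/5}\omega$, (3) gives
$$\mathbb E[Lg(s_{ij})\mid\mathbf z_i]-\mathbb E\,Lg(\xi)\prec p^{-0.09}.$$
By Lemma 3 with $\beta=1$, the variable $\mathbb E[(g-Lg)(s_{ij})\mid\mathbf z_i]$ has $L^1$ norm at most $e^{-\omega}$. By Fourier inversion, $|\mathbb E(g-Lg)(\xi)|\le p^C\int_{|t|>\omega}e^{-t^2/2}dt\to0$. Finally, $\mathbb Eg(\xi)=\|r\|_\gamma^2\to0$. A union bound and the Borel–Cantelli lemma yield
$$\max_{i\ne j}\mathbb E[r(s_{ij})^2\mid\mathbf z_i]\to0\quad\text{a.s.}\tag{6}$$

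*Step 4: high frequencies have small norm.* Fix $\delta>0$. Let $\eta_i$ be the indicator of $\max_{j\ne i}\mathbb E[r(s_{ij})^2\mid\mathbf z_i]\le\delta^2$. It depends on $\mathbf z_i$ only, so multiplication by $\eta_i\eta_j$ does not increase the cut norm. By Lemma 3 and $\sup|r|\le Cp^{1/5}$, Lemma 4 applies to $H_{ij}=\delta_{i\ne j}\eta_i\eta_j\,r(s_{ij})$. By (6), a.s. all $\eta_i$ equal one for large $n$, so $\limsup\|\mathbf K(r)\|\le4\delta/\sqrt c$. Letting $\delta\downarrow0$ along a sequence gives $\|\mathbf K(r)\|\to0$. The special case $\boldsymbol\mu_a=\mathbf 0$, $\mathbf E_a=\mathbf 0$ gives $\|\mathbf K_N(r)\|\to0$.

This proves the first claim. Under the moment condition, the truncation changes some entry of $\mathbf K$ or $\mathbf K_N$ with probability $O(n^2p^{-16/5})$. This is summable, which proves the second claim. □

## 4. COUNTEREXAMPLES TO THE UNCORRECTED STATEMENT

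Theorem 1 departs from [1, Theorem 2] in three ways, and none of the changes can simply be dropped.

All three examples satisfy the assumptions of [1]. In each, $\mathbb Ef(\xi)=0$ and $\mathbb E(f-P)^2(\xi_{12})\to\|f-P\|_\gamma^2$ for every polynomial $P$. This follows from the central limit theorem and bounded moments, together with the uniformly bounded density of $\xi_{12}$ in Example 3. Since polynomials are dense for $\|\cdot\|_\gamma$, the uniform expansion required in [1] follows.

**Example 1** (The constant)**.** Take $f(x)=(x^2-1)/\sqrt2$, $\boldsymbol\mu_a=\mathbf 0$ and $\mathbf E_a=p^{-1/2}\mathbf I_p$. Then $a_2=1$, and a direct computation gives $\mathbb E[\mathbf K-\mathbf K_N]_{ij}=[\mathbf T+\mathbf S]_{ab}/(\sqrt2\,p)$ for $i\ne j$. The matrix printed in [1] differs from our $\tilde{\mathbf K}_I$ by a matrix whose norm tends to $(2-\sqrt2)/c$. By Theorem 1(i), the printed formula fails.

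In the next two examples $\mathbf E_a=\mathbf 0$, so this constant plays no role.

**Example 2** (Discrete noise)**.** Take uniform $\pm1$ noise, $p$ even, and $f=\operatorname{sign}$ with $f(0)=0$. Let $\boldsymbol\mu_1=-\boldsymbol\mu_2=\epsilon\mathbf e_1$ with $0<\epsilon<1/2$. The set $I=\{i\in\mathcal C_1:Z_{1i}=1\}$ satisfies $|I|/n\to1/4$. For distinct $i,j\in I$, the integer $\mathbf z_i^{\mathsf T}\mathbf z_j$ is even and $\mathbf x_i^{\mathsf T}\mathbf x_j=\mathbf z_i^{\mathsf T}\mathbf z_j+2\epsilon+\epsilon^2$. Hence
$$\sqrt p\,[\mathbf K-\mathbf K_N]_{ij}=1_{\{\mathbf z_i^{\mathsf T}\mathbf z_j=0\}}.$$
Given $I$, these indicators ($i<j$) are pairwise independent with mean $\binom p{p/2}2^{-p}\sim\sqrt{2/(\pi p)}$. By Chebyshev's inequality, the Rayleigh quotient of $\mathbf K-\mathbf K_N$ at the indicator of $I$ tends in probability to $\sqrt{2/\pi}/(4c)$. This limit does not depend on $\epsilon$, whereas $\limsup\|\tilde{\mathbf K}_I\|\le C\epsilon$. So the approximation fails for small $\epsilon$, even though $f$ is bounded.

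**Example 3** (Large values of $f$)**.** Take Gaussian noise, $\boldsymbol\mu_1=-\boldsymbol\mu_2=\mathbf e_1$, and $f(x)=\operatorname{sign}(x)|x|^{-2/5}$ with $f(0)=0$. Count the pairs $i<j$ in $\mathcal C_1$ with $Z_{1i},Z_{1j}\ge0$ and $0<|\xi_{ij}|\le p^{-3/2}$.

Conditioning on $\mathbf z_i$ and $Z_{1j}$ shows that each pair qualifies with probability of order $p^{-3/2}$. Two pairs sharing an index both qualify with probability $O(p^{-3})$, by conditioning on the shared vector. Disjoint pairs are independent. The count thus has mean of order $\sqrt p$ and variance $O(\sqrt p)$, so a qualifying pair exists with probability tending to one.

For such a pair $s_{ij}\ge p^{-1/2}/2$, and therefore
$$\|\mathbf K-\mathbf K_N\|\ge(p^{3/5}-2p^{1/5})/\sqrt p\to\infty .$$
By (5), $\|\boldsymbol\Delta(f)\|\to\infty$ in probability. Square-integrability is therefore insufficient without truncation, even for Gaussian data.

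## 5. CONCLUDING REMARKS

With the corrected constant, the equivalent of Liao and Couillet holds for smooth kernels under every noise law of their model. Under non-singular noise it holds for all measurable kernels of polynomial growth, including the sign function and quantizers, and for all square-integrable kernels after truncation.

We do not claim that three derivatives or sixteen moments are optimal. For singular noise, Steps 1 and 2 still give the equivalent for the smoothed function $Lh$, for any square-integrable $f$. Example 2 shows that this smoothing cannot always be removed, and we leave open the least regularity of $f$ that allows it.
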